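# Uniform consistency of Bayesian inference of resolvable phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference recovers a fixed resolved tree from sufficiently long sequences, because the tree's site-pattern distribution lies at a positive Hellinger distance $s$ from those of all other topologies. Maximum likelihood succeeds on $k$ sites whenever $ks^2\to\infty$, however the branch lengths vary with $k$. We ask whether the posterior does too. For every reversible model and any number $n\ge4$ of taxa, we show that it does not if the branch-length prior ignores the topology and satisfies the usual regularity conditions. There are then resolved trees on which maximum likelihood succeeds while the posterior probability of the true tree tends to zero. For the exponential prior we locate a sharp threshold, below which the posterior concentrates on the long-branch-attraction tree. In the other direction, we construct a single prior that succeeds whenever $ks^2\to\infty$. Jeffreys' prior also does so, provided that distances between taxa stay bounded away from zero.

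*Keywords:* Bayesian phylogenetics, uniform consistency, long-branch attraction, Jeffreys' prior

## 1. Introduction

On the basis of simulations, Kolaczkowski and Thornton (2009) suggested that long branches might make Bayesian inference inconsistent on resolved trees that maximum likelihood (ML) recovers. They later withdrew the suggestion, and Steel (2013) proved that it cannot happen on any fixed tree. His theorem covers all positive branch lengths and all continuous, bounded, positive prior densities.

Two quantities drive Steel's proof: the distance from the generating distribution to the other topologies, and the prior mass near the generating branch lengths. The first measures how hard the tree is to resolve, and it is all that one needs to guarantee the success of ML. Is it also all that Bayesian inference needs?

The answer depends on the prior. It is negative for every prior covered by Steel's theorem under which branch lengths are independent of topology (Theorem 2). With the exponential prior, it is enough to lengthen two edges of an otherwise fixed quartet. The posterior then concentrates on the wrong tree, over a range of sequence lengths whose upper end we determine (Theorem 4). However, the answer is positive for a suitable fixed prior, over the whole range of branch lengths (Theorem 1). It is also positive for Jeffreys' prior, as long as no two taxa become identical (Theorem 5).

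The closest earlier work is by Susko (2008, 2015), who analysed the limiting posterior for a fixed unresolved tree, identified a bias towards joining long branches, and proposed corrections. Susko and Roger (2021) attribute such biases to differences in the effective sizes of the model spaces. Our proof of Theorem 2 exploits this bias, and shows that no topology-independent choice of prior density removes it, however the density behaves as an edge length tends to zero. Drton et al. (2017) found the asymptotics of the marginal likelihood at a fixed forest in Gaussian tree models, using volume calculations related to those in Section 4. Kirichenko et al. (2025) obtained posterior convergence rates for unbounded branch lengths that match frequentist rates up to logarithmic factors. Our results show that, for uniform recovery of the topology, a logarithmic loss does occur under the exponential prior, and that other priors avoid it.

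## 2. A general result

We use the framework of Steel (2013). Let $A$ and $U$ be finite sets, with $|A|\ge2$ and $N=|U|$. Each $a\in A$ has an open Euclidean parameter set $\Theta(a)$, and each $\theta\in\Theta(a)$ gives a distribution $p_{a,\theta}$ on $U$. A prior consists of a distribution $\pi$ on $A$ and a probability density $f_a$ on each $\Theta(a)$. The data $\mathbf u$ are $k$ independent draws from some $p_{a,\theta}$. We write $\hat p$ for their empirical distribution and $\Pi(b\mid\mathbf u)$ for the posterior probability of $b$.

Let $d$ be the $L_1$ distance and $h(p,q)=\|\sqrt p-\sqrt q\|_2$ the Hellinger distance. With $\mathrm{KL}(p,q)=\sum p\log(p/q)$ and $\chi^2(p,q)=\sum(p-q)^2/q$, we have the standard inequalities
$$h^2\le d\le 2h,\qquad h^2\le \mathrm{KL}\le\chi^2\le d^2/\min_u q(u).\tag{1}$$
Define the *separation* of $(a,\theta)$ by
$$s(a,\theta)=\inf\{h(p_{a,\theta},p_{b,\theta'}):\ b\ne a,\ \theta'\in\Theta(b)\}.$$
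Steel's conditions are:

- **(C1)** $\pi$ is strictly positive;
- **(C2)** each $f_a$ is continuous, bounded and strictly positive;
- **(C3)** each $p_{a,\theta}(u)$ is strictly positive and continuous in $\theta$;
- **(C4)** $s(a,\theta)>0$ for all $(a,\theta)$.

Call a sequence $(a_j,\theta_j,k_j)$ of parameters and sample sizes *resolvable* if $k_j\,s(a_j,\theta_j)^2\to\infty$. Call an estimator *uniformly consistent* if it selects $a_j$ with probability tending to 1 along every resolvable sequence.

This is the natural scale. If $k_j\to\infty$ while $k_js(a_j,\theta_j)^2$ stays bounded, there are alternatives $(b_j,\theta_j')$ with $b_j\neq a_j$ for which the Hellinger affinity $(1-h^2/2)^{k_j}$ of the two samples stays away from zero. No estimator can then succeed along both sequences.

Let $\mu_b(p,r)$ be the $f_b$-probability of $\{\theta':h(p,p_{b,\theta'})<r\}$. We consider one further condition at a point $(a,\theta)$, involving positive constants $\alpha,c,C$:

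- **(C5)** for $p=p_{a,\theta}$, we have $\mu_a(p,r)\ge cr^\alpha$ when $0<r\le s(a,\theta)$, and $\mu_b(p,r)\le Cr^\alpha$ for all $r>0$ and $b\ne a$.

**Theorem 1.** *Assume (C3) and (C4).*

*(i) ML is uniformly consistent.*

*(ii) If (C1) holds, and (C5) holds with the same constants at every term of a resolvable sequence, then $\Pi(a_j\mid\mathbf u)\to1$ in probability along that sequence.*

*(iii) Suppose that $\Theta(a)=(0,\infty)^D$ and that $\theta\mapsto p_{a,\theta}$ is Lipschitz for $d$, for every $a$. Then some prior satisfies (C1), (C2) and, with the same constants at every point, (C5). Under this prior, $\Pi(a_j\mid\mathbf u)\to1$ in probability along every resolvable sequence.*

Parts (i) and (ii) use standard arguments; compare Le Cam (1973) and the prior-mass conditions of Ghosal et al. (2000). The construction in (iii) combines priors built on nets (Ghosal et al., 2000) with densities that vanish near competing hypotheses (Johnson and Rossell, 2010).

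*Proof.* Let $p=p_{a,\theta}$ generate the data, and put $s=s(a,\theta)$. Define
$$\mathcal L(q)=\prod_{i=1}^k\frac{q(u_i)}{p(u_i)},\qquad Z_b=\int\mathcal L(p_{b,\theta'})f_b(\theta')\,d\theta'.$$
Then $\Pi(b\mid\mathbf u)$ is proportional to $\pi(b)Z_b$.

### 2.1. An upper bound on the likelihood

Since $\mathbb E[k\chi^2(\hat p,p)]=N-1$, the event $k\,\mathrm{KL}(\hat p,p)\le M$ has probability at least $1-N/M$. By (1) and the triangle inequality,
$$\mathrm{KL}(\hat p,q)\ge \tfrac12h(p,q)^2-h(\hat p,p)^2.$$
So on this event, simultaneously for all $q$,
$$\mathcal L(q)=e^{k\mathrm{KL}(\hat p,p)-k\mathrm{KL}(\hat p,q)}\le e^{2M-kh(p,q)^2/2}.\tag{2}$$
If $ks^2>4M$, then ML selects $a$ on this event. This proves (i).

### 2.2. Comparing the integrated likelihoods

Fix $\eta>0$. Let $G$ be the law of the data when the parameter is drawn from $f_a$, conditioned on $h(p,p_{a,\theta'})<\eta/\sqrt k$. Since $h(p^{\otimes k},q^{\otimes k})\le\sqrt k\,h(p,q)$, the total variation distance from $G$ to $p^{\otimes k}$ is at most $\eta$. The set where $G<\frac12p^{\otimes k}$ therefore has $p^{\otimes k}$-probability at most $2\eta$. Outside it,
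$$Z_a\ge\tfrac12\mu_a(p,\eta/\sqrt k).\tag{3}$$

For $b\ne a$, inequality (2) and (C5) give
$$Z_b\le e^{2M-ks^2/4}\int_0^\infty\mu_b\big(p,2\sqrt{y/k}\big)e^{-y}\,dy\le C'e^{2M-ks^2/4}k^{-\alpha/2}.$$
Once $ks^2\ge\eta^2$, we can also apply (C5) to (3). With probability at least $1-N/M-2\eta$, we obtain
$$Z_b/Z_a\le C''\eta^{-\alpha}e^{2M-ks^2/4}\qquad(b\neq a).$$
As $M$ and $\eta$ are arbitrary, this proves (ii).

### 2.3. Constructing the prior

Take $\pi$ uniform and $\alpha=N+2D+1$. By (1), there is a $\kappa>0$ such that $\|\theta-\theta'\|_\infty\le\kappa r^2$ implies $h(p_{a,\theta},p_{a,\theta'})\le r/2$.

For $m\ge0$ put $r_m=2^{-m}$. Choose a maximal subset $S_{a,m}$ of $\{\xi:s(a,\xi)\ge r_m\}$ whose distributions are at mutual Hellinger distance at least $r_m$. By comparing volumes in $\mathbb R^N$, a Hellinger ball of radius $R\ge r_m$ contains at most $(3R/r_m)^N$ of these distributions, and $|S_{a,m}|\le(3/r_m)^N$.

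Fix a continuous probability density on $\mathbb R^D$ supported in $[0,1]^D$. Let $\psi_{m,\xi}$ be the probability density obtained by rescaling it to the cube $\xi+[0,\kappa r_m^2]^D$. Set
$$f_a(\theta)\ \propto\ s(a,\theta)^\alpha e^{-\|\theta\|_1}+\sum_{m\ge0}r_m^\alpha\sum_{\xi\in S_{a,m}}\psi_{m,\xi}(\theta).$$
The first term is continuous, bounded, integrable and positive. The $m$th term of the series has supremum and integral $O(r_m)$. Hence (C2) holds.

Let $p=p_{a,\theta}$ and $r\le s(a,\theta)$, and choose $m$ with $r/4<r_m\le r/2$. By maximality, some $\xi\in S_{a,m}$ has $h(p,p_{a,\xi})<r_m$. Its whole cube contributes to $\mu_a(p,r)$, which gives the lower bound in (C5).

Now let $b\ne a$ and $r>0$. If $h(p,p_{b,\theta'})<r$, then $s(b,\theta')<r$. So the first term of $f_b$ contributes $O(r^\alpha)$ to $\mu_b(p,r)$. If the cube of $\xi\in S_{b,m}$ contributes, then
$$r_m\le s(b,\xi)\le h(p,p_{b,\xi})<r+r_m/2.$$
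Thus $r_m<2r$ and $h(p,p_{b,\xi})<2r$. The series therefore contributes at most a constant multiple of $\sum_{r_m<2r}r_m^\alpha(6r/r_m)^N=O(r^\alpha)$. This proves (iii). $\square$

## 3. Priors that ignore the tree topology

From now on, $A$ is the set of unrooted binary trees with leaves $1,\dots,n$, where $n\ge4$ is fixed, and $\theta\in(0,\infty)^D$ lists the $D=2n-3$ branch lengths. Sites evolve at stationarity under a known irreducible reversible rate matrix $Q$, on a finite set of at least two states. The set $U$ consists of the site patterns.

We scale time so that the nonzero eigenvalue of $Q$ nearest to zero is $-1$. Let $\ell_{ij}(\theta)$ be the length of the path between distinct leaves $i$ and $j$, regarded as a linear form on $\mathbb R^D$, and put $\rho_{ij}=e^{-\ell_{ij}}$. The letters $c,C$ denote positive constants that may depend on $n$, $Q$ and the prior, and may change from line to line.

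Call a prior *topology-blind* if $f_a(\theta)$ is one and the same function, for all $a$, of the pendant lengths (listed by leaf) and the multiset of interior lengths. Independent, identically distributed branch lengths give such a prior. So do separate distributions for pendant and interior edges, and hierarchical mixtures of these.

**Theorem 2.** *For every topology-blind prior satisfying (C1) and (C2), there are a tree $a$ and a resolvable sequence $(a,\theta_j,k_j)$ along which $\Pi(a\mid\mathbf u)\to0$ in probability. All pendant lengths in this sequence can be taken to be at least $1/2$.*

Along this sequence, with probability tending to 1, the ML tree is correct and the maximum posterior tree is wrong.

*Proof.* We use the following lemma, which is proved in the Appendix. For the symmetric two-state model, part (ii) is due to Bresler and Karzand (2020), with much better constants in Kandiros et al. (2023).

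**Lemma 3.** *Allow branch lengths in $[0,\infty)$.*

*(i) Each $\rho_{ij}$ is a linear function of the site-pattern distribution, and this function is the same for all trees. Hence any two weighted trees satisfy $\max|\rho_{ij}-\rho'_{ij}|\le C\,d(p,p')$.*

*(ii) On a single tree, $d(p_{a,\theta},p_{a,\theta'})\le C\max|\rho_{ij}(\theta)-\rho_{ij}(\theta')|$.*

*(iii) For each $\delta>0$ there is a $c_\delta>0$ such that $\min\ell_{ij}(\theta)\ge\delta$ implies $\min_u p_{a,\theta}(u)\ge c_\delta$.*

We also use the four-point condition, in terms of
$$F_{ij|lm}=\rho_{ij}\rho_{lm}-\rho_{im}\rho_{jl}.$$
If a tree displays the quartet $ij|lm$ with a middle path of length $z$, then $F_{ij|lm}=\rho_{ij}\rho_{lm}(1-e^{-2z})$. If it does not display this quartet, then $F_{ij|lm}\le0$. Together with Lemma 3, this verifies (C3), (C4) and the Lipschitz hypothesis. So all of Theorem 1 applies to trees.

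### 3.1. Trees near a polytomy

Take a binary tree on the leaves $3,\dots,n$ (a single edge if $n=4$). Subdivide the edge at leaf 3, and attach both 1 and 2 to the new vertex. Call the result $a_0$. Let $a$ be its resolution with cherry $\{1,3\}$, and $b$ its resolution with cherry $\{1,2\}$.

Write the branch lengths of either resolution as $(t,z)$, where $t$ lists the edge lengths of $a_0$ and $z$ is the length of the new edge. Since the prior is topology-blind, $f_a(t,z)=f_b(t,z)=:f(t,z)$. Put $p_t=p_{a,(t,0)}=p_{b,(t,0)}$, and let $\mathbf e_i$ be the unit vector of the pendant edge at leaf $i$.

Let $L\ge1$, to be chosen later, and put $x=e^{-L}$. Let $t^*$ give length $L$ to the pendant edges at 1 and 2, and length 1 to all other edges. Set $W(w)=\{t:\|t-t^*\|_\infty\le w\}$. In this proof, *constants depend on $L$ only if they carry the subscript $L$.*

There is a $z_L\in(0,1/32]$ such that, for $t\in W(1/2)$ and $0<z\le z_L$,
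$$d(p_{a,(t,z)},p_{a',\theta'})\ge cxz\quad\text{for all }a'\ne a,\ \theta'\in[0,\infty)^D,\tag{4}$$
$$d(p_{a,(t,z)},p_{t+z\mathbf e_3})\le Cxz,\qquad d(p_{b,(t,z)},p_{t+z\mathbf e_1+z\mathbf e_2})\le Cx^2z,\tag{5}$$
$$d(p_{a,\theta},p_t)\ge c_L\min\{1,\|\theta-(t,0)\|_\infty\}\quad\text{for all }\theta.\tag{6}$$

To prove (4), let $\eta$ be the largest difference between corresponding values $\rho_{ij}$ of the two trees. On $a$ we have $F_{13|24}\ge cx^2z$, and its four factors are at most $Cx$. If $a'$ does not display $13|24$, it follows that $cx^2z\le Cx\eta+2\eta^2$, and so $\eta\ge cxz$. If $a'$ does display $13|24$, then it does not refine $a_0$. It therefore fails to display some quartet separated by an interior edge of $a_0$. This gives $\eta\ge c_L\ge xz$, provided $z_L$ is small. In either case Lemma 3(i) yields (4).

Both bounds in (5) follow from Lemma 3(ii). In the first comparison, only paths ending at leaf 1 change length, each by $z$. In the second, only the path from 1 to 2 changes length, by $2z$.

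For (6), suppose that $d(p_{a,\theta},p_t)$ is below a small constant depending on $L$. By Lemma 3(i), corresponding path lengths then differ by at most $C_L\,d(p_{a,\theta},p_t)$. Branch lengths on $a$ are linear functions of path lengths, so (6) follows.

### 3.2. A lower bound on the support for $a$

Suppose that the theorem fails for the tree $a$. Then there are $M,\varepsilon>0$ such that
$$\mathbb E_{a,\theta}\,\Pi(a\mid\mathbf u)\ge\varepsilon\tag{7}$$
whenever $ks(a,\theta)^2\ge M$ and all pendant lengths are at least $1/2$. Constants may now depend on $M$ and $\varepsilon$, neither of which depends on $L$.

Hoeffding's inequality, applied to each subset of $U$, gives
$$\mathbb P_p\big(d(\hat p,p)\ge y\big)\le2^Ne^{-ky^2/2}\qquad(y\ge0).\tag{8}$$

Let $t\in W(1/4)$ and $z^*=C_0/(x\sqrt k)$, where $C_0$ is a large constant. Assume that $k\ge k_L$, so that $z^*\le z_L$. By (4), inequality (7) applies to $p^*=p_{a,(t-z^*\mathbf e_3,z^*)}$. By (5), $d(p^*,p_t)\le C/\sqrt k$. Hence (8) provides a constant $R$ for which the statistic
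$$G_t=\Pi(a\mid\mathbf u)\,\mathbf 1\{d(\hat p,p_t)\le R/\sqrt k\}$$
has $\mathbb E_{p^*}G_t\ge\varepsilon/2$.

Since $0\le G_t\le1$, the Cauchy–Schwarz inequality gives
$$(\mathbb E_{p^*}G_t)^2\le(1+\chi^2(p^*,q))^k\,\mathbb E_qG_t.$$
If $q$ comes from a tree with pendant lengths at least $1/2$, then (1) and Lemma 3(iii) imply
$$\mathbb E_qG_t\ge c\exp\big(-Ck\,d(q,p_t)^2\big).\tag{9}$$

### 3.3. A recursion for the prior

Define
$$I(w,\gamma)=\int_{W(w)}\int_0^\infty e^{-\gamma z^2}f(t,z)\,dz\,dt.$$
Take $w>0$ and $0<\tau\le z_L$ with $w+2\tau\le1/4$. Let $E$ be the event that $d(\hat p,p_{t'})\le R/\sqrt k$ for some $t'\in W(w+\tau)$. By Bayes' formula,
$$\pi(b)\int\mathbb E_{b,\theta}\big[\Pi(a\mid\mathbf u)\mathbf 1_E\big]f(\theta)\,d\theta\ \le\ \pi(a)\int\mathbb P_{a,\theta}(E)f(\theta)\,d\theta.\tag{10}$$
Indeed, adding the corresponding terms for all other trees to the left side gives equality.

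On the left, restrict to $t\in W(w)$ and $z\le\tau$. Apply (9) at the point $t+z\mathbf e_1+z\mathbf e_2$, and use the second bound in (5). The expectation is then at least $c\exp(-C_1kx^4z^2)$ for some constant $C_1$. With $\gamma=C_1kx^4$, the left side of (10) is therefore at least
$$c\big(I(w,\gamma)-e^{-\gamma\tau^2}\big).$$

On the right, let $\Delta=\min_{t'\in W(w+\tau)}d(p_{a,\theta},p_{t'})$. By (8), $\mathbb P_{a,\theta}(E)\le Ce^{-k\Delta^2/4}$. If $\theta=(t,z)$ has $t\in W(w+2\tau)$ and $z\le\tau$, then $\Delta\ge cxz$ by (4). For every other $\theta$, (6) gives $\Delta\ge c_L\tau$. So, for some constant $c_1$, the right side of (10) is at most
$$C\big(I(w+2\tau,c_1kx^2)+e^{-c_Lk\tau^2}\big).$$

Put $\Lambda=\lfloor c_1/(C_1x^2)\rfloor$. We have found a constant $B\ge1$, independent of $L$, such that
$$I(w,\gamma)\le B\,I(w+2\tau,\Lambda\gamma)+Be^{-c_L\gamma\tau^2}\tag{11}$$
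whenever $\gamma=C_1kx^4$ for an integer $k\ge k_L$.

### 3.4. Reaching a contradiction

Fix $L$ so large that $\Lambda\ge\max\{8,4B^2\}$. Iterate (11) from $w=1/8$, using sample size $\Lambda^ik$ and $\tau=2^{-i}z_L$ at step $i=0,1,\dots$. The value of $w$ never exceeds $1/8+4z_L\le1/4$. Put $\kappa=c_Lz_L^2$. Since $(\Lambda/4)^i\ge i+1$, after $j$ steps we have
$$I(1/8,\gamma)\le B^jI(1/4,\Lambda^j\gamma)+\sum_{i\ge0}(Be^{-\kappa\gamma})^{i+1}.$$

As $f$ is bounded, $I(1/4,\Lambda^j\gamma)\le C(\Lambda^j\gamma)^{-1/2}$, so the first term tends to zero as $j\to\infty$. Hence $I(1/8,\gamma)\le2Be^{-\kappa\gamma}$ for arbitrarily large $\gamma$. But $I(1/8,\gamma)$ is at least $e^{-\kappa\gamma/2}$ times the prior mass of $\{t\in W(1/8),\ z^2\le\kappa/2\}$. That mass is positive and does not depend on $\gamma$, which is a contradiction. $\square$

**Remark.** The argument needs only that $f$ is positive and that $I(1/4,\gamma)\le C_L\gamma^{-\beta}$ for some $\beta>0$ independent of $L$; one then takes $\Lambda^\beta\ge 2B$. It therefore also covers gamma priors of any shape and the compound Dirichlet priors of Rannala et al. (2012), whose densities may be unbounded.

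## 4. A sharp threshold for the exponential prior

Let $n=4$, let $\pi$ satisfy (C1), and give the branch lengths independent exponential priors of rate $\lambda$. Let the true tree be $a=13|24$, with pendant lengths $L,L,t_3,t_4$ at leaves $1,2,3,4$ and interior length $z$. The positive numbers $t_3,t_4,z$ are fixed, and constants may depend on them.

Let $p$ and $s$ be the distribution and separation of this tree. Let $b=12|34$ be the tree that joins the long branches, and put
$$K_L=\inf_{\theta'}\mathrm{KL}(p,p_{b,\theta'}).$$

**Theorem 4.** *As $L\to\infty$, both $K_L$ and $s^2$ are of exact order $e^{-2L}$. Suppose that $k=k(L)$ satisfies $kK_L\to\infty$, so that ML selects $a$ with probability tending to 1.*

*(i) If $\limsup kK_L/L<\lambda/2$, then $\Pi(b\mid\mathbf u)\to1$ in probability.*

*(ii) If $\liminf kK_L/L>\lambda/2$, then $\Pi(a\mid\mathbf u)\to1$ in probability.*

The constant has a simple source. To keep leaves 1 and 2 at distance $L$ from each other and from the rest, the true tree needs total length about $2L$. The tree $b$ needs only three edges of length $L/2$, and the prior rewards this saving by a factor $e^{\lambda L/2}$.

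*Proof.* Put $x=e^{-L}$ and $b'=14|23$. The four-point argument used for (4) gives $s\ge cx$. By Lemma 3(ii), the star with lengths $(L,L,t_3+z,t_4)$ is at $L_1$ distance $O(x)$ from $p$. Thus $cx^2\le s^2\le K_L\le Cx^2$. By passing to subsequences, we may assume that $kK_L/L\to\gamma\in[0,\infty]$.

Let $\mathcal N=\{q:d(p,q)\le Lx\}$. We have
$$\log\mathcal L(q)=-k\,\mathrm{KL}(p,q)+k\sum_u(\hat p(u)-p(u))\log\frac{q(u)}{p(u)}.$$
For large $L$ and $q\in\mathcal N$, the last term is at most $Ck\,d(\hat p,p)\sqrt{\mathrm{KL}(p,q)}$ in absolute value. By (8), for each fixed $\eta\in(0,1)$,
$$\big|\log\mathcal L(q)+k\,\mathrm{KL}(p,q)\big|\le\eta k\,\mathrm{KL}(p,q)+O_P(1),\tag{12}$$
uniformly on $\mathcal N$. Here $O_P(1)$ denotes a quantity bounded in probability. Outside $\mathcal N$, (2) gives $\log\mathcal L(q)\le O_P(1)-L^2/8$ once $kx^2\ge1$.

### 4.1. Upper bounds on the prior mass

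Suppose that branch lengths $(t_1',\dots,t_4',z')$ on one of the three trees give a distribution in $\mathcal N$. By Lemma 3(i), $\ell_{34}$ is within $O(Lx)$ of its true value. This event has prior probability $O(Lx)$. The other five path lengths are at least $L-O(\log L)$.

On $a$ or $b'$, this forces $t_1',t_2'\ge L-O(\log L)$. On $b$, it forces
$$t_1'+t_2'+z'=\tfrac12(\ell_{12}+\ell_{13}+\ell_{24}-\ell_{34})\ge\tfrac32L-O(\log L).$$
In each case these edges lie off the path from 3 to 4. By independence, the prior mass of $\mathcal N$ is at most $e^{-(2\lambda+1)L+o(L)}$ on $a$ and $b'$, and at most $e^{-(3\lambda/2+1)L+o(L)}$ on $b$.

### 4.2. Lower bounds on the prior mass

Let $\eta$ be small. On $a$, let $t_1',t_2',t_3',z'$ vary within $\eta$ of their true values, and let $\ell_{34}$ vary within $\eta x$ of its true value. This set has prior mass at least $c_\eta e^{-(2\lambda+1)L}$. By Lemma 3 and (1), its distributions satisfy $\mathrm{KL}(p,q)\le C\eta K_L$.

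On $b$, choose branch lengths $(t_1',\dots,t_4',z')$ whose distribution $q'$ has $\mathrm{KL}(p,q')\le(1+\eta)K_L$. Then $d(p,q')\le Cx$. So $t_3'+t_4'=t_3+z+t_4+O(x)$, and the three numbers
$$e^{-(t_1'+t_2')},\qquad e^{-(t_1'+z')},\qquad e^{-(t_2'+z')}$$
are at most $Cx$.

Increase each of these numbers by any amount in $[\eta x,2\eta x]$. Their negative logarithms then range over intervals of length at least $c_\eta$, lying within $C_\eta$ of $L$. The corresponding three branch lengths lie within $C_\eta$ of $L/2$, and so are positive. Also let $t_3'$ vary by at most $\eta$, and $t_3'+t_4'$ by at most $\eta x$, keeping both lengths positive.

The resulting set has prior mass at least $c_\eta e^{-(3\lambda/2+1)L}$. By Lemma 3(ii), each of its distributions $q$ has $d(q,q')\le C\eta x$. Using $\log y\le y-1$,
$$\mathrm{KL}(p,q)-\mathrm{KL}(p,q')\le\sum_u\frac{(p(u)-q(u))(q'(u)-q(u))}{q(u)}\le C\eta x^2.$$
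Hence $\mathrm{KL}(p,q)\le(1+C\eta)K_L$ throughout this set.

### 4.3. Comparing the three trees

Suppose that $\gamma<\infty$. Combine these mass bounds with (2) and (12), and let $\eta\to0$. We obtain, in probability,
$$\frac{\log Z_a}{L}\to-(2\lambda+1),\qquad\frac{\log Z_b}{L}\to-\Big(\frac{3\lambda}2+1+\gamma\Big),$$
$$\frac{\log Z_{b'}}{L}\le-(2\lambda+1+c\gamma)+o_P(1).$$
So $Z_b$ dominates when $\gamma<\lambda/2$, and $Z_a$ dominates when $\gamma>\lambda/2$.

If $\gamma=\infty$, then (2) gives $\log(Z_b+Z_{b'})\le O_P(1)-ckK_L$. Section 4.2 and (12) give $\log Z_a\ge-C\eta kK_L-O_P(L)$. Taking $\eta$ small shows that $Z_a$ again dominates. $\square$

**Remark.** At the threshold, $ks^2$ is of order $\log k$. This is the worst case for the exponential prior, for every $n$. Given $r\le1$ and a small constant $\kappa$, truncate all true branch lengths at $\log(1/(\kappa r^2))$, and then increase each by at most $\kappa r^2$. By Lemma 3(ii) and (1), the resulting distributions are within Hellinger distance $r$ of $p$. So $\mu_a(p,r)\ge cr^{2D(1+\lambda)}$. It follows from (2) and (3) that $\Pi(a\mid\mathbf u)\to1$ in probability whenever $k\to\infty$ and $ks^2\ge C\log k$, for a large enough $C$.

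## 5. Jeffreys' prior

We return to general $n$. Let $\mathcal I_a(\theta)$ be the Fisher information matrix of one site, and let $J_a=\sqrt{\det\mathcal I_a}$. Jeffreys' prior takes $f_a\propto J_a$.

**Theorem 5.** *Each $J_a$ is integrable, so Jeffreys' prior is proper. For each $\delta>0$, it satisfies (C5) with $\alpha=D$ and the same constants at all $(a,\theta)$ with $\min\ell_{ij}(\theta)\ge\delta$. Hence, under (C1), $\Pi(a_j\mid\mathbf u)\to1$ in probability along every resolvable sequence in which distances between leaves stay bounded away from zero.*

Edges may be arbitrarily long, and interior edges arbitrarily short. In particular, the theorem covers the sequences in Theorems 2 and 4.

*Proof.* Identify each edge with its unit vector in $\mathbb R^D$. If the edges $e_1,e_2,e_3$ meet at a vertex, call $\sigma=\frac12(e_2+e_3-e_1)$ a *slide* at that vertex. Then $\ell_{ij}(\sigma)=1$ if the path from $i$ to $j$ uses both $e_2$ and $e_3$, and $\ell_{ij}(\sigma)=0$ otherwise. Put
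$$\rho_\sigma(\theta)=\max\{\rho_{ij}(\theta):\ell_{ij}(\sigma)=1\}.$$
The next lemma is also proved in the Appendix.

**Lemma 6.** *For every binary tree and every $\theta\in[0,\infty)^D$, there are slides $\sigma_1,\dots,\sigma_D$ and pairs of leaves $P_1,\dots,P_D$ such that:*

*(i) $\rho_{P_m}(\theta)=\rho_{\sigma_m}(\theta)$, and these numbers are nonincreasing in $m$;*

*(ii) the matrix $(\ell_{P_m}(\sigma_{m'}))_{m,m'}$ is lower triangular with unit diagonal.*

### 5.1. The upper bound

Put $\Psi(\theta)=\sqrt{p_{b,\theta}}\in\mathbb R^N$, and let $\Psi_S$ be its restriction to a set $S$ of $D$ coordinates. Writing $\Psi'$ for the Jacobian matrix, we have $\mathcal I_b=4\Psi'^{\mathsf T}\Psi'$. The Cauchy–Binet formula gives $J_b\le2^D\sum_S|\det\Psi_S'|$.

We use the following theorem of Khovanskii (1991, Chapter 1). Consider $D$ equations in $\theta\in\mathbb R^D$, each polynomial in $\theta$ and in $m$ exponentials of real linear forms in $\theta$. The number of solutions with nonsingular Jacobian is bounded in terms of $D$, $m$ and the degrees alone.

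By reversibility, $Q$ is diagonalizable with real eigenvalues. So the equations $\Psi_S(\theta)=y$, after squaring, have this form, and the number of their nonsingular solutions is bounded uniformly in $y$. The set $\{\theta:h(p,p_{b,\theta})<r\}$ is mapped by $\Psi_S$ into a cube of side $2r$. The change-of-variables formula, counted with multiplicity, now gives
$$\int_{h(p,p_{b,\theta})<r}J_b(\theta)\,d\theta\le Cr^D.$$
Taking $r=2$ proves integrability, and the upper bound in (C5) follows.

### 5.2. Shortening the tree

Assume that $\min\ell_{ij}(\theta)\ge\delta$, where $\delta\le1$, and let $0<r\le s(a,\theta)$. Put $\eta=\kappa r$ and $H=\log(1/\eta)$. By Lemma 3 and (1), we can choose $\kappa>0$, depending only on $n,Q,\delta$, so that $H\ge1$ and, for $\theta'\in[0,\infty)^D$,
$$\max|\rho_{ij}(\theta')-\rho_{ij}(\theta)|\le2\eta\quad\Longrightarrow\quad h(p_{a,\theta},p_{a,\theta'})<r.\tag{13}$$
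Any $\theta'$ satisfying the hypothesis of (13) has positive interior lengths. Otherwise $p_{a,\theta'}$ would be a limit of distributions on another tree, contrary to $r\le s(a,\theta)$.

Choose $\theta^\circ$ of minimum total length in the nonempty closed set
$$\{\theta'\in[0,\infty)^D:\ \min(\ell_{ij}(\theta'),H)=\min(\ell_{ij}(\theta),H)\text{ for all }i\neq j\}.$$
Then $|\rho_{ij}(\theta^\circ)-\rho_{ij}(\theta)|\le\eta$ and $\ell_{ij}(\theta^\circ)\ge\delta$. We claim that
$$\rho_\sigma(\theta^\circ)\ge\eta\quad\text{for every slide }\sigma.\tag{14}$$

At an interior vertex, let $m_1\le m_2\le m_3$ be the distances under $\theta^\circ$ to the nearest leaves in the directions $e_1,e_2,e_3$. It suffices to show that $m_2+m_3\le H$. Since $m_1+m_2\ge\delta$, we have $m_2,m_3\ge\delta/2$. So $e_2$ and $e_3$ have positive length, whether they are pendant or interior.

If $m_2+m_3>H$, subtract a small multiple of $\frac12(e_2+e_3-e_1)$ from $\theta^\circ$. This changes only path lengths that exceed $H$, and it reduces the total length. That contradicts the choice of $\theta^\circ$, and proves (14).

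### 5.3. The lower bound

Apply Lemma 6 at $\theta^\circ$, and write $\rho_m^\circ=\rho_{P_m}(\theta^\circ)$. At most one pendant edge at any interior vertex is shorter than $\delta/2$. We can therefore choose signs $\epsilon_m$ so that $\epsilon_m\sigma_m$ shortens no such edge. With $\beta=\delta/(2D)$, consider the open parallelepiped
$$\theta(y)=\theta^\circ+\sum_m\epsilon_my_m\sigma_m,\qquad0<y_m<\beta\eta/\rho_m^\circ.$$
By (14), $y_m<\beta$. So all pendant lengths remain nonnegative, and each path length changes by at most $1/2$.

If $\ell_{ij}(\sigma_m)=1$, then $\rho_{ij}(\theta^\circ)\le\rho_m^\circ$. Hence
$$|\rho_{ij}(\theta(y))-\rho_{ij}(\theta^\circ)|\le2\sum_m\rho_m^\circ y_m\le\eta.$$
No interior length can reach zero on the segment from $\theta^\circ$ to $\theta(y)$, since the first point where one did so would satisfy the hypothesis of (13). The parallelepiped, being open, thus lies in $(0,\infty)^D$. By (13), all its distributions are within Hellinger distance $r$ of $p_{a,\theta}$.

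Finally, for every direction $w$, the Cauchy–Schwarz inequality and Lemma 3(i) give
$$w^{\mathsf T}\mathcal I_aw=\sum_u\frac{(\partial_wp(u))^2}{p(u)}\ge\Big(\sum_u|\partial_wp(u)|\Big)^2\ge c\sum_m(\partial_w\rho_{P_m})^2.$$
By Lemma 6(ii), the map $y\mapsto(\ell_{P_m}(\theta(y)))_m$ has determinant $\pm1$. In the coordinates $y$, the measure $J_a\,d\theta$ therefore has density at least
$$c\prod_m\rho_{P_m}(\theta(y))\ge c\,2^{-D}\prod_m\rho_m^\circ.$$
Integrating over $y$ gives mass at least $c(\beta\eta)^D=c_\delta r^D$. This is the lower bound in (C5), and Theorem 1(ii) completes the proof. $\square$

## 6. Concluding comments

Steel's theorem guarantees that the posterior eventually settles on any fixed resolved tree. Theorems 2 and 4 are compatible with this, because their branch lengths change along the sequence. They show that the behaviour Kolaczkowski and Thornton suspected can occur at sequence lengths where ML is already reliable. In Theorem 4(i), replacing the maximum posterior tree by a consensus tree does not help, since the wrong split has support tending to 1.

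Integrating over branch lengths is not itself the cause, as Theorems 1 and 5 show. Within (C1) and (C2), however, a remedy requires the branch-length density to depend on the topology. Changing the fixed weights $\pi(a)$, or choosing heavier or lighter tails, is not enough.

We have not determined whether Jeffreys' prior remains uniformly consistent when distances between taxa tend to zero; in that regime our positive result uses the prior of Section 2.3. We have also kept $n$ and $Q$ fixed. It would be useful to know how the constants grow with $n$, and whether Theorem 5 extends to unknown rate matrices and to rate variation across sites.

## Appendix: Proofs of Lemmas 3 and 6

*Proof of Lemma 6.* At each interior vertex, choose a nearest leaf in each of the three directions, breaking ties by the smallest label. Assign to the slide $\frac12(e_2+e_3-e_1)$ the pair of leaves chosen in the directions $e_2$ and $e_3$. This pair attains $\rho_\sigma(\theta)$. The pairs obtained in this way form a stable triplet cover in the sense of Dress et al. (2012).

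List the distinct pairs $\{i,j\}$ as $P_1,\dots,P_{D'}$, in lexicographic order of $(\ell_{ij}(\theta),\,i+j)$. For each $P_m$, select one slide $\sigma_m$ to which it is assigned. By the choice of nearest leaves, any other pair $P$ with $\ell_P(\sigma_m)=1$ comes strictly after $P_m$ in this order. So the matrix $(\ell_{P_m}(\sigma_{m'}))$ is lower triangular with unit diagonal. In particular, $D'\le D$.

It remains to show that the forms $\ell_{P_m}$ span all linear forms on $\mathbb R^D$. If $i,j,l$ are the leaves chosen at $v$, then the length of the path from $v$ to $i$ is $\frac12(\ell_{ij}+\ell_{il}-\ell_{jl})$, which lies in their span. This accounts for every pendant edge. For an interior edge $vv'$, the leaf chosen at $v$ in the direction of $v'$ is also chosen at $v'$. The length of $vv'$ is the difference between the lengths of the paths from $v$ and $v'$ to that leaf. Hence $D'=D$. $\square$

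*Proof of Lemma 3.* Let $\varpi$ be the stationary distribution of $Q$.

(i) Take $\phi$ with $Q\phi=-\phi$ and $\sum_y\varpi(y)\phi(y)^2=1$. If $X_i$ is the state at leaf $i$, then $\mathbb E[\phi(X_i)\phi(X_j)]=e^{-\ell_{ij}}=\rho_{ij}$.

(ii) Fix a pattern $u$ and a slide $\sigma=\frac12(e_2+e_3-e_1)$ at a vertex $v$. Let $g_i(y)$ be the probability of the part of $u$ lying in direction $e_i$, given state $y$ at $v$. Then
$$p(u)=\sum_y\varpi(y)g_1(y)g_2(y)g_3(y).$$
Differentiating in the length of $e_i$ replaces $g_i$ by $Qg_i$. Since $Q$ is self-adjoint with respect to $\varpi$ and has zero row sums,
$$\begin{aligned}-2\,\partial_\sigma p(u)&=\sum_y\varpi(y)g_1(y)\big[Q(g_2g_3)-g_2Qg_3-g_3Qg_2\big](y)\\&=\sum_{y,y'}\varpi(y)g_1(y)Q(y,y')\big(g_2(y')-g_2(y)\big)\big(g_3(y')-g_3(y)\big).\end{aligned}$$

Write $\operatorname{osc}g=\max g-\min g$. The spectral decomposition of $Q$ gives $\operatorname{osc}(e^{tQ}g)\le Ce^{-t}\operatorname{osc}g$. Also $\operatorname{osc}(gg')\le\operatorname{osc}g+\operatorname{osc}g'$ for functions with values in $[0,1]$. By induction from the leaves, $\operatorname{osc}g_i\le Ce^{-m_i}$, where $m_i$ is the distance from $v$ to the nearest leaf in direction $e_i$. Therefore
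$$|\partial_\sigma p(u)|\le Ce^{-m_2-m_3}=C\rho_\sigma(\theta).$$

Now apply Lemma 6 at $\theta$, and expand an arbitrary direction as $w=\sum_my_m\sigma_m$. The inverse of the matrix in that lemma is lower triangular, with entries bounded in terms of $D$. So $|y_m|\le C\sum_{m'\le m}|\ell_{P_{m'}}(w)|$. Since $\rho_{\sigma_m}\le\rho_{P_{m'}}$ for $m'\le m$,
$$|\partial_wp(u)|\le C\sum_m\rho_{\sigma_m}|y_m|\le C\sum_{i<j}\rho_{ij}|\ell_{ij}(w)|=C\sum_{i<j}|\partial_w\rho_{ij}|.$$
Integrate this inequality along the segment from $\theta$ to $\theta'$. Each $\rho_{ij}$ is the exponential of a linear form, so it is monotone on the segment. The right side thus integrates to $C\sum_{i<j}|\rho_{ij}(\theta)-\rho_{ij}(\theta')|$. Summing over $u$ gives (ii).

(iii) Delete all edges of length at least $\delta/D$. Each remaining component contains at most one leaf. So any pattern extends to an assignment of states to the vertices that is constant on each component. By reversibility, $e^{tQ}(y,y)\ge\varpi(y)$ for all $t\ge0$. By irreducibility, all entries of $e^{tQ}$ are bounded away from zero for $t\ge\delta/D$. This assignment therefore has probability at least $c_\delta$. $\square$
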